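# Approximating maximum linear arrangement before the points are known

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the GENERALIZED MAXIMUM LINEAR ARRANGEMENT PROBLEM, the $n$ vertices of a graph with non-negative edge weights are placed at given points of a line so as to maximize the total weighted edge length. Hassin and Rubinstein obtained expected ratio $\frac13$ with a random permutation that does not depend on the points. We ask how long a list of permutations, chosen from the graph alone, must be in order to contain an $\alpha$-approximation for every choice of points. Two permutations suffice for $\alpha=\frac12$. For every fixed $\alpha=\frac12+\delta=1-\varepsilon$ strictly between $\frac12$ and $1$, and large $n$, we prove that the worst-case length is $n^{\Theta(\delta^2/(\sqrt\varepsilon\,\ln(1/\delta)))}$, with absolute constants in the exponent. The lower bound is unconditional and holds for unweighted forests of stars. The upper bound concerns existence, not running time.

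*Keywords:* Approximation; Linear arrangement; Lower bounds; Portfolios

## 1. Introduction

An instance of the GENERALIZED MAXIMUM LINEAR ARRANGEMENT PROBLEM (GMLAP) consists of a graph on $n$ vertices with non-negative edge weights $w$, and points $x=(x_1\le\dots\le x_n)$. The goal is a permutation $\pi$ maximizing $\sum_{i<j}w_{\pi_i,\pi_j}(x_j-x_i)$.

We call a set of permutations an *$\alpha$-list* for the graph if, for every $x$, one of its members attains at least $\alpha$ times the optimum. Let $L(n,\alpha)$ be the least number such that every weighted graph on $n$ vertices has an $\alpha$-list of at most that length. Thus $\log_2L(n,\alpha)$ is the number of bits about $x$ that are needed to reach ratio $\alpha$.

Hassin and Rubinstein [7] introduced the GMLAP and gave a randomized $\frac13$-approximation. They emphasized that their permutation is independent of $x$, and so approximates MAX CUT WITH GIVEN SIZES OF PARTS for all sizes at once. For a single size known in advance, better ratios are obtained by linear and semidefinite programming [1,9].

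Lists of this kind are studied for other problems under the name *portfolios* [6]. For minimizing ordered norms in dimension $d$, the work of Chakrabarty and Swamy [4] gives $(1+\varepsilon)$-approximate portfolios of size $d^{O(1/\varepsilon)}$. Gupta, Moondra and Singh [6] prove a lower bound of $d^{\Omega(1/\log\log d)}$ in that setting. The general bounds for multi-parametric optimization [8] are exponential in the number of parameters, which here is $n-1$. We know of no earlier bounds on $L(n,\alpha)$ above ratio $\frac12$.

We determine how far the independence of $x$ can be pushed.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\frac12<\alpha<1$, $\delta=\alpha-\frac12$, $\varepsilon=1-\alpha$, and*
$$\theta=\frac{\delta^2}{\sqrt\varepsilon\,\ln(1/\delta)} .$$
*Then $n^{c_1\theta}\le L(n,\alpha)\le n^{c_2\theta}$ for all $n\ge n_0(\alpha)$. The lower bound is attained by unweighted forests of stars.*

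By comparison, one permutation guarantees no constant ratio, and two guarantee $\frac12$ (Theorem 6). So two permutations achieve the same limiting ratio as $n^{o(1)}$ of them, while polynomially many achieve any fixed ratio below $1$.

Section 2 gives the upper bound for ratios near $1$, and Section 3 gives the lower bounds. Section 4 treats ratio $\frac12$. Section 5 builds on it to prove the upper bound just above $\frac12$, which is the hardest part.

Edges are pairs of positive weight, and we assume that there is at least one. We write $E(v)$ for the edges at $v$, $\partial S$ for the edges with exactly one end in $S$, and $f(S)=w(\partial S)$. The *degree* of $v$ is $w(E(v))$. Let $mc_p=\max_{|S|=p}f(S)$, and let $D_p$ be the sum of the $\min(p,n-p)$ largest degrees.

As in [7], we describe $x$ by its gaps $\lambda_p=x_{p+1}-x_p$. The value of $\pi$ is then
$$val(\pi,\lambda)=\sum_{p=1}^{n-1}\lambda_pC_p(\pi),\qquad C_p(\pi)=f(\{\pi_1,\dots,\pi_p\}).$$
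Its maximum $opt(\lambda)$ satisfies
$$\tfrac14\sum_p\lambda_pD_p\le opt(\lambda)\le\sum_p\lambda_pD_p.\tag{1}$$
The upper bound is immediate. For the lower bound use the random permutation of [7]. For $p\le n/2$, it puts each edge that meets the $2p$ vertices of largest degree in cut $p$ with probability at least $\frac12$, and likewise in cut $n-p$.

## 2. Ratios close to 1

Put $C_0=C_n=0$, and call $\pi$ *concave* if the sequence $C_p(\pi)$ is concave. The next observation is essentially due to DeVos and Nurse [5].

**Observation 2.** *Every permutation can be made concave without decreasing any $C_p$.*

Indeed, if $2C_p<C_{p-1}+C_{p+1}$, then exchanging $\pi_p$ and $\pi_{p+1}$ increases $C_p$ by submodularity of $f$, and changes no other cut.

A non-negative concave function $g$ on $[0,n]$ satisfies
$$g(p)\ge g(q)\min\Big\{\frac pq,\frac{n-p}{n-q}\Big\}\qquad(0<q<n).\tag{2}$$
We also use Bronshtein's theorem [3]: the concave functions on $[0,1]$ with absolute value and Lipschitz constant at most $4$ can be covered by $2^{O(1/\sqrt\varepsilon)}$ balls of radius $\varepsilon$ in the supremum norm. As in [4], we count objective functions rather than solutions.

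**Lemma 3.** *For $0<\varepsilon<1$, the nonzero gap vectors can be divided, independently of the graph, into $n^{O(1/\sqrt\varepsilon)}$ classes such that for $\lambda,\lambda'$ in one class and every concave $\pi$,*
$$\frac{val(\pi,\lambda)}{opt(\lambda)}\ge(1-\varepsilon)\frac{val(\pi,\lambda')}{opt(\lambda')}.$$

**Proof.** Let $\Gamma(p,q)=\min(p,q)(n-\max(p,q))/n$. Comparing second differences shows that $C_p=\sum_q(2C_q-C_{q-1}-C_{q+1})\Gamma(p,q)$. Hence
$$val(\pi,\lambda)=\sum_{q=1}^{n-1}(2C_q-C_{q-1}-C_{q+1})\,U_\lambda(q),\qquad U_\lambda(q)=\sum_p\lambda_p\Gamma(p,q).$$
For concave $\pi$ the coefficients are non-negative. The function $U=U_\lambda$ is concave on $[0,n]$ and vanishes only at the ends. Scale $\lambda$ so that $U(n/2)=1$.

Cover $[1,n/2]$ by $O(\log n)$ intervals $[a,2a]$, with $a=n/4,n/8,\dots$. On one of them let $k=\lfloor\log_2U(2a)\rfloor$. By (2), the function $t\mapsto 2^{-k}U(a+at)$ on $[0,1]$ takes values in $[\frac12,4)$. The slopes of $U$ on $[a,2a]$ lie between $-U(2a)/(n-2a)$ and $U(a)/a$, so this function is $4$-Lipschitz.

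Record a ball of radius $\varepsilon/8$ from Bronshtein's cover that contains the function. Record also $\lfloor\log_2U(a)\rfloor$, which has three possible values given $k$. Treat $[n/2,n-1]$ symmetrically. There are $n^{O(1/\sqrt\varepsilon)}$ records in all.

If $\lambda,\lambda'$ have the same record, then each of $U_\lambda,U_{\lambda'}$ is at least $1-\varepsilon/2$ times the other on $[1,n-1]$. The same holds for the two values of any concave permutation and, by Observation 2, for the two optima. □

Taking a concave optimal permutation for one vector of each class gives the following.

**Theorem 4.** *$L(n,1-\varepsilon)\le n^{O(1/\sqrt\varepsilon)}$ for $0<\varepsilon<1$.*

## 3. Lower bounds

One construction, with a parameter $\rho>1$, serves for both ends of the range.

Let $k=\lfloor\ln n/(9\ln\rho)\rfloor$. For $g=1,\dots,k$ put $n_g=\lceil\rho^{4g}\rceil$ and $l_g=\rho^{-2g}$, so that $1\le n_gl_g^2\le2$. Let $N=2\sum_gn_g$. For fixed $\rho$ and large $n$ we have $N+N^2\le n$.

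The graph has $N$ disjoint stars. For each $g$, there are $n_g$ centers of *size* $\rho l_g$ and $n_g$ centers of size $l_g$. A center of size $a$ has $\lceil Na\rceil\le N$ leaves. All remaining vertices are isolated.

Mark consecutive blocks of positions $B_1^+,\dots,B_k^+$, of lengths $n_1,\dots,n_k$, starting at the left end. Let $B_1^-,\dots,B_k^-$ be their mirror images. For $\sigma\in\{+,-\}^k$, let $h^\sigma\in\mathbb R^n$ equal $\rho l_g$ on $B_g^{\sigma_g}$, $l_g$ on $B_g^{-\sigma_g}$, and $0$ outside the blocks. Let $x^\sigma$ equal $-h^\sigma$ on the left blocks and $h^\sigma$ elsewhere. This vector is non-decreasing.

For a permutation, let $a\in\mathbb R^n$ list the size of the center in each position, with $0$ for other vertices. The vectors $a$ and $h^\sigma$ are rearrangements of each other. Their common squared norm $H$ satisfies
$$(1+\rho^2)k\le H=(1+\rho^2)\sum_gn_gl_g^2\le2(1+\rho^2)k.$$

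The length of an edge differs from the entry of $h^\sigma$ at its center by at most the entry at its leaf. Allowing also for the rounding of the degrees, the value of the permutation differs from $N\langle a,h^\sigma\rangle$ by at most $\sum_ih_i^\sigma\le N$. So the optimum is at least $N(H-1)$, and an $\alpha$-approximation for $x^\sigma$ satisfies
$$\langle a,h^\sigma\rangle\ge\alpha H-2.\tag{3}$$

**Theorem 5.** *For fixed $\varepsilon$ or $\delta$ and sufficiently large $n$:*

(1) *If $0<\varepsilon\le1/256$ and $\rho=1+16\sqrt\varepsilon$, every $(1-\varepsilon)$-list for this forest has length at least $e^{k/8}=n^{\Omega(1/\sqrt\varepsilon)}$.*

(2) *If $0<\delta<\frac12$ and $\rho=2/\delta$, every $(\frac12+\delta)$-list for this forest has length at least $e^{\delta^2k/32}=n^{\Omega(\delta^2/\ln(1/\delta))}$.*

**Proof.** In both cases we bound the fraction of the vectors $\sigma$ for which one permutation satisfies (3).

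In the first case (3) gives $\|a-h^\sigma\|^2\le2\varepsilon H+4\le3\varepsilon H$. If it holds for both $\sigma$ and $\sigma'$, then, since $\rho\le2$,
$$\|h^\sigma-h^{\sigma'}\|^2\le12\varepsilon H\le120\varepsilon k.$$
Each coordinate in which $\sigma,\sigma'$ differ contributes at least $2(\rho-1)^2=512\varepsilon$ to the left side. So they differ in fewer than $k/4$ coordinates. By Hoeffding's inequality, a Hamming ball of that radius holds at most a fraction $e^{-k/8}$ of all $\sigma$.

In the second case let $\bar h$ be the average of the $h^\sigma$. It equals $(1+\rho)l_g/2$ on both $B_g^+$ and $B_g^-$. By the rearrangement inequality,
$$\langle a,\bar h\rangle\le\frac{(1+\rho)^2}2\sum_gn_gl_g^2=\Big(\frac12+\frac\rho{1+\rho^2}\Big)H\le\frac{1+\delta}2H.$$
Writing $a(B)$ for the sum of $a$ over $B$, we have
$$\langle a,h^\sigma-\bar h\rangle=\sum_g\sigma_gb_g,\qquad b_g=\frac{(\rho-1)l_g}2\big(a(B_g^+)-a(B_g^-)\big).$$
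Any $n_g$ entries of $a$ sum to at most $n_g\rho l_g+(1+\rho)\sum_{i<g}n_il_i$. Since $n_il_il_g\le2\rho^{-2(g-i)}$, it follows that
$$|b_g|\le\frac{\rho-1}2\Big(2\rho+\frac2{\rho-1}\Big)\le\rho^2\le\frac Hk.$$
Now (3) requires $\sum_g\sigma_gb_g\ge\delta H/2-2\ge\delta H/4$. By Hoeffding's inequality, this holds for at most a fraction $e^{-\delta^2k/32}$ of all $\sigma$. □

## 4. Ratio ½

We replace the degree order of [7] by the order produced by *Cover* (Fig. 1). This procedure is a form of Bar-Yehuda's method of homogeneous weights [2], run without a coverage target.

> *Cover*
>
> **input** A graph with edge weights $w$.
>
> **returns** Vertices $u_1,\dots,u_m$, times $t_1\le\dots\le t_m$, and numbers $y_e$.
>
> **begin**
>
> Increase $T$ from $0$, keeping $y_e=Tw_e$ on every uncovered edge.
>
> Whenever some vertex $v$ with an uncovered edge has $y(E(v))=1$, select one such vertex as the next $u_i$, and set $t_i:=T$. Its uncovered edges become covered, and their $y_e$ stop growing.
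>
> Stop when all edges are covered.
>
> **end** *Cover*

Fig. 1. Algorithm *Cover*.

The vertex that covers an edge $e$ is its *owner*, and $t_e$ is the time at which this happens. Thus $y_e=t_ew_e$. We write $e=(u,v)$ with the owner first, and $t_v$ for the time of a selected vertex $v$. Every vertex has $y(E(v))\le1$, with equality if it is selected. In particular $y(\partial O)\le|O|$ for every vertex set $O$.

Let $E^i$ be the set of edges that meet $\{u_1,\dots,u_i\}$, and put $t_0=0$, $t_{m+1}=\infty$. If $T>0$ and $t_i\le T\le t_{i+1}$, then $y_e\le Tw_e$ on $E^i$ and $y_e\ge Tw_e$ off $E^i$. Hence $E^i$ maximizes $Tw(F)-y(F)$ over all edge sets $F$, and for all $O$ and $v$,
$$f(O)\le w(E^i)+\frac{|O|-y(E^i)}T,\qquad w(E(v)\setminus E^i)\le\frac1T.\tag{4}$$
Since $y(E^i)\ge i/2$, we obtain
$$K_p:=w\big(E^{\min(2p,m)}\big)\ge mc_p.\tag{5}$$

**Theorem 6.** *$L(n,\alpha)=2$ for $1/(n-1)<\alpha\le\frac12$.*

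**Proof.** Extend $u_1,\dots,u_m$ to an order of all the vertices. As in [7], place the $p$th pair of this order in positions $p$ and $n+1-p$. Orient it so that at least half of its weight to earlier pairs runs between the left and right sides.

An edge with exactly one end in the first $p$ pairs is counted once in $C_p+C_{n-p}$. At least half of the weight inside these pairs is counted twice. So $C_p+C_{n-p}\ge K_p\ge mc_p$ for $p\le n/2$. The values of this permutation and its reversal therefore sum to at least $opt(\lambda)$, for every $\lambda$.

For the lower bound take a star on $n$ vertices. Any permutation has a leaf at one end. If the only nonzero gap is next to that end, the ratio is $1/(n-1)$. □

The star also shows that the derandomized algorithm of [7, Theorem 4], which does not read $x$, needs a small correction. For the GMLAP, its output must be compared with its reversal.

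## 5. Ratios slightly above ½

**Theorem 7.** *For every sufficiently small $\delta>0$ and all $n\ge n_0(\delta)$,*
$$L(n,\tfrac12+\tfrac\delta8)\le n^{O(\delta^2/\ln(1/\delta))}.$$

We construct four random permutations from the graph alone. If none of the first three exceeds ratio $\frac12$ by about $\delta$ for a given $\lambda$, the optimal permutation has a rigid structure. We then gain $\delta$ by biasing $O(\ln n/\ln(1/\delta))$ of the random signs in the fourth, each by $O(\delta)$. Fair signs imitate these biased signs at a cost of $O(\delta^2)$ bits each.

Throughout, $\delta$ is below a suitable absolute constant, and all constants in $O(\cdot)$ are absolute. Put
$$\gamma=100\delta,\qquad\omega=\delta^{-3},\qquad c=2^{23}.$$
Until Lemma 13, $p$ ranges over $1,\dots,\lfloor n/2\rfloor$. The pair $(p,s)$ denotes cut $p$ if $s=+1$ and cut $n-p$ if $s=-1$. We call $p$ and these two cuts *interior* if $\omega\le p\le n/\omega$. A gap vector is interior if it is supported on interior cuts.

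### 5.1. Fractional arrangements

A *scheme* is a possibly random array of numbers $z_v^s(p)\ge0$, non-decreasing in $p$, with $z_v^+(p)+z_v^-(p)\le1$ and $\sum_vz_v^s(p)\le p$. Define
$$\Phi(p,s)=\mathbb E\sum_{e=(u,v)}w_e\big[1-(1-2z_u^s(p))(1-2z_v^s(p))\big].$$
Every term of this sum is non-negative.

**Lemma 8.** *A scheme can be rounded to a random concave permutation $\pi$ such that, for all interior $\lambda$,*
$$\mathbb E\,val(\pi,\lambda)\ge\tfrac12\sum\lambda_{p,s}\Phi(p,s)-\tfrac\delta4\,opt(\lambda).$$

**Proof.** Given $z$, draw independent uniform $R_v\in[0,1]$. Let $S_p^+=\{v:R_v<z_v^+(p)\}$ and $S_p^-=\{v:R_v>1-z_v^-(p)\}$. Then $\mathbb Ef(S_p^s)=\Phi(p,s)/2$. Some permutation has every $S_p^+$ as a prefix and every $S_p^-$ as a suffix. Choose one by a fixed rule and make it concave.

Let $(p,s)$ be interior, $S=S_p^s$ and $N=|S|$. If $N\le p$, then $f(S)\le D_p$, and by (2) cut $(p,s)$ has weight at least $f(S)-D_p/\omega$. If $N>p$, then $f(S)\le ND_p/p$, and the cut has weight at least
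$$f(S)p/N\ge f(S)-D_p(N-p)/p.$$
Given $z$, the mean and variance of $N$ are at most $p$, so $\mathbb E(N-p)_+\le\sqrt p$. The expected loss is thus at most $2D_p/\sqrt\omega$. Now apply (1). □

Scheme *Plain* sets $z_v^s(p)=\frac12$ on the first $\min(2p,m)$ selected vertices, and $0$ elsewhere. It has $\Phi(p,s)=K_p$.

Scheme *Smooth* sets $z_v^s(p)=\frac12(1-t_v/\tau_p)_+$ on selected vertices, and $0$ elsewhere. Here $\tau_p$ makes the sum equal to $p$, except that $\tau_p=\infty$ if $m\le2p$. Denote its $\Phi(p,s)$ by $G_p$.

**Lemma 9.** *Let $g_e=(1-t_e/\tau_p)_+$. If $|O|=p$, then*
$$G_p-f(O)\ge\sum_ew_e\big(\mathbf 1_{\partial O}(e)-g_e\big)^2.$$

**Proof.** For $e=(u,v)$ we have $2z_u=g_e$, and
$$1-(1-2z_u)(1-2z_v)=g_e^2+\frac{2t_e}{\tau_p}(z_u+z_v).$$
(If $g_e=0$, then $z_u=z_v=0$.) Multiply by $w_e$ and sum. Selected vertices have $y(E(v))=1$, so $G_p=\sum_ew_eg_e^2+2p/\tau_p$. Finally,
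$$p/\tau_p\ge y(\partial O)/\tau_p\ge\sum_{e\in\partial O}w_e(1-g_e).\qquad\square$$

Put $M_p=\max(K_p,G_p)$. Call an interior $p$ *tight* if $mc_p\ge(1-\gamma)M_p$.

### 5.2. The structure at tight sizes

A *state* of *Cover* is a pair $(i,T)$ with $t_i\le T\le t_{i+1}$. States are ordered lexicographically. Define
$$B(i,T)=\frac i2+\frac18\,y\big(\partial\{u_1,\dots,u_i\}\big)+c\gamma T\,w(E^i).$$
This starts at $0$, is continuous and non-decreasing in $T$, and is unbounded. When $i$ increases by one, it jumps by an amount between $\frac38$ and $\frac58+c\gamma\le1$. So the last state $(i_p,T_p)$ with $B\le p$ has $B\ge p-1$ and $1\le i_p\le2p$. Write
$$A_p=\{u_1,\dots,u_{i_p}\},\quad E_p=E^{i_p},\quad W_p=w(E_p),\quad Y_p=y(\partial A_p).$$
For $p=0$ these are empty or zero. Note that $W_p\le K_p\le M_p$.

Since $i_p=2y(E_p)-Y_p$, at this state
$$B=y(E_p)-\tfrac38Y_p+c\gamma T_pW_p\le2T_pW_p.$$
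For interior $p$ it follows that
$$1\le\gamma T_pW_p\le n,\qquad p-y(E_p)+\tfrac38Y_p\le(c+1)\gamma T_pW_p.\tag{6}$$
Together with (4), this gives
$$mc_p\le\big(1+(c+1)\gamma\big)W_p-\frac{3Y_p}{8T_p}.\tag{7}$$

**Lemma 10.** *Let $p$ be interior, $|O|=p$ and $f(O)\ge(1-\gamma)M_p$. Then*

(a) *$W_p\ge(1-O(\gamma))M_p\ge M_p/2$ and $Y_p=O(\gamma T_pW_p)$;*

(b) *$w(E_p\setminus\partial O)\le5\gamma M_p$;*

(c) *$|O\setminus A_p|=O(\gamma T_pW_p)$.*

**Proof.** Part (a) follows from (7) and $W_p\le M_p$.

The sum in Lemma 9 is at most $\gamma M_p$. If $T_p\le\tau_p/2$, then $g_e\ge\frac12$ on $E_p$, so $w(E_p\setminus\partial O)\le4\gamma M_p$. Otherwise $g_e\le\frac12$ off $E_p$, so $w(\partial O\setminus E_p)\le4\gamma M_p$. In that case
$$w(E_p\setminus\partial O)=W_p-f(O)+w(\partial O\setminus E_p)\le5\gamma M_p.$$
This proves (b).

Every edge of $\partial O$ with both ends in $A_p$ meets $O\cap A_p$. Hence $|O\cap A_p|\ge y(E_p)-Y_p-5\gamma M_pT_p$. Now (c) follows from (6) and (a). □

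### 5.3. Two schemes with random signs

We give each vertex a *mass*, which limits how far it may lean to one side. Set $h_v(0)=0$ and
$$h_v(p)=\begin{cases}\min\{1,\ \gamma T_p\,w(E_p\cap E(v))\},&v\notin A_p,\\ h_v(p-1),&v\in A_p.\end{cases}$$
The mass is $a_v(p)=y(E_p\cap E(v))+h_v(p)$. It is non-decreasing and at most $2$. Once $v\in A_p$, it is constant and at least $1$. We always have $h_v(p)\le\gamma T_pw(E_p\cap E(v))$, and therefore
$$\sum_vh_v(p)\le2\gamma T_pW_p,\quad\sum_va_v(p)\le4T_pW_p,\quad\sum_{v\notin A_p}a_v(p)\le Y_p+2\gamma T_pW_p.\tag{8}$$

Let $b_v(p)=1$ on $A_p$ and $b_v(p)=a_v(p)/4$ elsewhere. Suppose that random numbers $\mu_v(p)$ satisfy $\mu_v(0)=0$ and
$$|\mu_v(p)-\mu_v(p-1)|\le a_v(p)-a_v(p-1),\qquad\Big|\sum_v\mu_v(p)\Big|\le6c\gamma T_pW_p.\tag{9}$$
Then $z_v^s=b_v/2+s\mu_v/8$ is a scheme. It is non-decreasing because each increment of $b_v$ is at least a quarter of the increment of $a_v$. By (8) and (9), its sum is at most $B(i_p,T_p)\le p$. Keeping only the edges of $E_p$, and omitting the argument $p$ on the right, we get
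$$\Phi(p,s)\ge W_p+\sum_{e=(u,v)\in E_p}w_e\,\mathbb E\Big[\frac s4\mu_u(1-b_v)-\frac{\mu_u\mu_v}{16}\Big].\tag{10}$$

The *level* of $p$ is $\lceil\log_2W_p\rceil$. For each level $j$ that contains a tight size, let $q_j$ be the last one, and let $P_j$ be a set of size $q_j$ with $f(P_j)=mc_{q_j}$. The *window* $I_j$ is the interval of sizes $p\le q_j$ whose level exceeds $j-20$. Windows whose indices agree modulo $20$ are disjoint. If $\min I_j\le p$, then $W_p>2^{j-20}$, so
$$\sum_{j:\ \min I_j\le p}2^j\le2^{21}W_p.\tag{11}$$
Let $a_v^j(p)$ be the total increase of $a_v$ at the sizes in $I_j$ up to $p$. Put
$$Q_p=\sum_j\sum_{e=(u,v)\in E_p}w_e\,a_u^j(p)\,a_v^j(p).$$

**Scheme *Split*.** Choose a uniform residue $r$ modulo $20$ and independent fair signs $\xi_j$. Let $o_v^j=1$ on $P_j$ and $o_v^j=-1$ elsewhere. Set
$$\mu_v(p)=\sum_{j\equiv r}\xi_j\,o_v^j\,a_v^j(p).$$

The first condition in (9) holds because the windows used are disjoint. In $\sum_v\mu_v(p)$, the two terms $\pm y_e$ of an edge that enters during $I_j$ cancel if $e\in\partial P_j$. By Lemma 10,
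$$w(E_{q_j}\setminus\partial P_j)\le10\gamma2^j.\tag{12}$$
So (8) and (11) give $|\sum_v\mu_v(p)|\le(2+20\cdot2^{21})\gamma T_pW_p$, and (9) holds.

Here $\mathbb E\mu_u=0$ and $-\mathbb E\mu_u\mu_v=\frac1{20}\sum_j(-o_u^jo_v^j)a_u^ja_v^j$. The negative terms for window $j$ come from edges outside $\partial P_j$. We bound the sum of $w_ea_u^ja_v^j$ over these edges.

The edges in $E_{q_j}$ contribute $O(\gamma2^j)$, by (12). The others have no end in $A_{q_j}$. By (4), (8) and Lemma 10(a), they contribute at most
$$\frac2{T_{q_j}}\sum_{v\notin A_{q_j}}a_v(q_j)=O(\gamma2^j).$$
Hence, by (10) and (11), *Split* satisfies
$$\Phi(p,s)\ge(1-O(\gamma))W_p+Q_p/320.\tag{13}$$

**Scheme *Biased*.** Let $J_i$ be the set of sizes of level $i$ that lie in some window. Each window meets level $i$ in an initial segment, so $J_i$ lies in a single window. Take independent signs $\xi_i$ with means $\beta_i\in\{0,\beta,-\beta\}$, where $\beta$ is chosen below. When an edge $e=(u,v)$ enters $E_p$ at a size $p\in J_i$, add $\xi_iy_e$ to $\mu_u$ and subtract it from $\mu_v$.

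Then $\sum_v\mu_v=0$ and (9) holds. Also $|\mathbb E\mu_v|\le\beta$. Since the $J_i$ are disjoint and each lies in one window, the covariance of $\mu_u$ and $\mu_v$ is at most $\sum_ja_u^ja_v^j$. So *Biased* satisfies
$$\Phi(p,s)\ge W_p+\frac{\Lambda(p,s)}4-\frac{Q_p+\beta^2W_p}{16},\tag{14}$$
where
$$\Lambda(p,s)=\sum_{e=(u,v)\in E_p}w_e\,s\,(1-b_v)\,\mathbb E\mu_u\ \ge\ -\beta W_p.$$

### 5.4. One of the schemes succeeds

**Lemma 11.** *Let $\beta=\kappa\gamma$ for a sufficiently large absolute constant $\kappa$. For every interior $\lambda\ne0$, the inequality*
$$\sum\lambda_{p,s}\Phi(p,s)\ge(1+2\delta)\,opt(\lambda)$$
*holds for Plain, for Smooth, for Split, or for Biased with some choice of means of which $O(\ln n/\ln(1/\delta))$ are nonzero.*

**Proof.** Suppose that the first three schemes fail. Fix an optimal permutation, and let $O_{p,s}$ be its first $p$ vertices if $s=+1$ and its last $p$ vertices if $s=-1$. Let $Z=\sum\lambda_{p,s}M_p\ge opt$, and give cut $(p,s)$ probability $\lambda_{p,s}M_p/Z$.

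Both $K_p$ and $G_p$ are at least $f(O_{p,s})$. So the failure of *Plain* and *Smooth* gives
$$\sum\lambda_{p,s}\big(M_p-f(O_{p,s})\big)\le4\delta Z.$$
By (7), and then by (13) and the failure of *Split*,
$$\sum\lambda_{p,s}W_p\ge opt-O(\gamma)Z,\qquad\sum\lambda_{p,s}Q_p=O(\gamma)Z.\tag{15}$$
Call an interior cut $(p,s)$ *typical* if $f(O_{p,s})\ge(1-\gamma)M_p$ and $Q_p\le\sqrt\gamma M_p$. By Markov's inequality, typical cuts have probability at least $0.96-O(\sqrt\gamma)\ge0.9$.

*Step 1: the owners lie on one side.* Let $(p,s)$ be typical and of level $j$. We claim that, apart from edges of total weight at most $18\cdot2^{j-20}$, every $(u,v)\in E_p$ has $u\in O_{p,s}$ and $v\notin A_p$.

The size $p$ is tight, so $p\in I_j$. Let $p_0=\min I_j-1$. Then $W_{p_0}\le2^{j-20}$ and $a_v^j(p)=a_v(p)-a_v(p_0)$. By (8), at most $16T_{p_0}W_{p_0}$ vertices have $a_v(p_0)\ge\frac14$. Discard $E_{p_0}$ and all edges at these vertices. By (4) this removes weight at most $17\cdot2^{j-20}$. (If $p_0=0$, nothing is removed.)

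The remaining edges have $a_u^j(p)\ge\frac34$. Discard those with $a_v^j(p)>\gamma^{1/4}$. They weigh at most $\frac43\gamma^{-1/4}Q_p=O(\gamma^{1/4})W_p$.

Each edge $(u,v)$ still left has $a_v(p)<1$. So $v\notin A_p$, and $h_v(p)$ has not reached its cap. Therefore
$$\gamma T_p\,w\big((E_p\setminus E_{p_0})\cap E(v)\big)\le h_v(p)-h_v(p_0)\le\gamma^{1/4}.$$
By Lemma 10(c), the remaining edges with $v\in O_{p,s}$ weigh $O(\gamma^{1/4})W_p$. By Lemma 10(b), those outside $\partial O_{p,s}$ weigh $O(\gamma)W_p$. All others have $u\in O_{p,s}$. This proves the claim for small $\delta$.

*Step 2: choosing the means.* Let $(p,s)$ and $(p',s')$ be typical, with $p\le p'$ and levels $j\le j'\le j+10$. Their exceptional edges weigh at most $36\cdot2^{j-10}<W_p$ together. So the owner of some edge of $E_p$ lies in both $O_{p,s}$ and $O_{p',s'}$. Since $p,p'\le n/2$, this forces $s=s'$.

We may therefore set $\beta_i=s\beta$ whenever there is a typical cut $(p,s)$ with level in $[i,i+10]$. Set $\beta_i=0$ for all other $i$.

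*Step 3: the gain.* Let $(p,s)$ be typical and of level $j$. By Step 1, the edges with both ends in $A_p$ weigh at most $W_p/1000$. The edges that entered at levels below $j-10$ weigh at most $2^{j-11}\le W_p/1000$. Each edge of these two kinds contributes at least $-\beta w_e$ to $\Lambda(p,s)$.

Let $(u,v)$ be any other edge of $E_p$. It entered together with all the edges owned by $u$, at a size in some $J_i$ with $\beta_i=s\beta$. Let $r_u$ be the sum of $y_e$ over the edges at $u$ that $u$ does not own. Then $s\,\mathbb E\mu_u\ge\beta(1-2r_u)$. As $\frac12\le1-b_v\le1$, the edge contributes at least $\beta w_e(\frac12-2r_u)$.

A selected vertex $u$ owns weight at most $1/t_u$, and every edge at $u$ has $y_e\le t_uw_e$. Hence
$$\sum_{e=(u,v)\in E_p}w_er_u\le\sum_{u\in A_p}\frac{r_u}{t_u}\le w(E_p\setminus\partial A_p)\le\frac{W_p}{1000}.$$
Altogether $\Lambda(p,s)\ge0.49\beta W_p\ge0.4\beta M_p$.

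Summing over all cuts, $\sum\lambda_{p,s}\Lambda(p,s)\ge(0.36-0.1)\beta Z\ge\beta Z/4$. By (14) and (15),
$$\sum\lambda_{p,s}\Phi(p,s)\ge opt+\Big(\frac{\beta-\beta^2}{16}-O(\gamma)\Big)Z.$$
The constant in $O(\gamma)$ does not depend on $\kappa$. So the right side is at least $(1+2\delta)opt$ if we first take $\kappa$ large and then $\delta$ small.

*Step 4: few means are nonzero.* Let $(p,s)$ be typical and of level $j$. The edges of $E_p$ with $t_e>\sqrt\gamma T_p$ weigh at most
$$\frac{W_p}{1000}+\frac{Y_p}{\sqrt\gamma\,T_p}<\frac{W_p}2.$$
If $p'$ has level at most $j-2$, then $W_{p'}<W_p/2$. So some edge outside $E_{p'}$ has $t_e\le\sqrt\gamma T_p$, which implies $T_{p'}\le\sqrt\gamma T_p$.

The vertex $u_1$ has the largest degree, so $D_1\le W_p\le nD_1$. By (6), the times $T_p$ of interior sizes lie within a factor $n^2$ of each other. Therefore $O(\ln n/\ln(1/\delta))$ levels contain typical cuts. Each accounts for at most $11$ nonzero means. □

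### 5.5. From schemes to lists

**Lemma 12.** *For $n\ge n_0(\delta)$, some list of length $n^{O(\delta^2/\ln(1/\delta))}$ contains a $(\frac12+\frac\delta4)$-approximation for every interior $\lambda$.*

**Proof.** Choose uniformly among *Plain*, *Smooth*, *Split*, and *Biased* with all means zero, and round by Lemma 8. This distribution does not depend on $\lambda$.

Fix an interior $\lambda\ne0$. Rounding the scheme from Lemma 11 gives expected value at least $(\frac12+\frac{3\delta}4)opt$. No value exceeds $opt$, so the value is at least $(\frac12+\frac\delta2)opt$ with probability at least $\delta/4$.

Suppose that this scheme is *Biased*, with $k$ nonzero means. The density of its signs with respect to fair signs is $\prod_i(1+\beta_i\xi_i)$, whose second moment is $(1+\beta^2)^k$. By the Cauchy–Schwarz inequality, the same event has probability at least $(\delta/4)^2(1+\beta^2)^{-k}$ under fair signs. In every case, our distribution gives a $(\frac12+\frac\delta2)$-approximation with probability at least $n^{-O(\delta^2/\ln(1/\delta))}$.

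Apply Lemma 3 with $\varepsilon=\delta/8$, and take an interior vector from each class that has one. The logarithm of the number of classes is $O(\delta^{-1/2}\ln n)=n^{o(1)}$. By a union bound, $n^{O(\delta^2/\ln(1/\delta))}$ independent samples serve all these vectors with positive probability. The samples are concave, so Lemma 3 finishes the proof. □

It remains to include the cuts that are not interior. We return to indexing cuts by $1,\dots,n-1$.

**Lemma 13.** *Let $I$ be a set of cuts with $\Delta\le D_p\le M\Delta$ for $p\in I$, where $\Delta>0$ and $M$ is a positive integer. Some list of length $(2+\ln n)^{O(M)}$ contains a $\frac45$-approximation for every $\lambda$ supported on $I$.*

**Proof.** For concave $\pi$ and $i=1,\dots,40M$, the set $\{p:C_p(\pi)\ge i\Delta/40\}$ is empty or an interval $[a,n-b]$. Record that it is empty, or record $\lfloor\log_{1.1}a\rfloor$ and $\lfloor\log_{1.1}b\rfloor$. Keep one concave permutation for each record that occurs.

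If $\pi'$ has the same record as $\pi$, then (2) gives $C_p(\pi')\ge(C_p(\pi)-\Delta/40)/1.1$ for $p\in I$. Taking $\pi$ optimal and using (1), we get ratio at least $0.9/1.1>\frac45$. □

**Lemma 14.** *Let $0<\eta<1$, and let $I,I'$ be sets of cuts with $D_p\le\eta D_q$ for all $p\in I$, $q\in I'$. For any $\pi,\pi'$ there is a permutation $\pi''$ with $C_p(\pi'')=C_p(\pi)$ on $I$ and $C_q(\pi'')\ge C_q(\pi')-3\eta D_q$ on $I'$.*

**Proof.** We may assume $I\neq\emptyset$. Let $a=\max_{p\in I}\min(p,n-p)$. Keep the first $a$ and the last $a$ vertices of $\pi$, and order the rest as in $\pi'$.

For $q\in I'$ we have $a<q<n-a$. Outside the $2a$ kept vertices, the prefixes of length $q$ of $\pi'$ and $\pi''$ are nested and differ in size by at most $a$. So the prefixes differ in at most $3a$ vertices, whose degrees sum to at most $3D_a\le3\eta D_q$. □

**Proof of Theorem 7.** Let $\eta=\delta/256$ and $R=\lceil1/\eta\rceil$. Put cut $p$ in *band* $\lfloor\log_{1/\eta}(D_p/D_1)\rfloor$, and let $b^*$ be the last band. If $b^*\le2R+8$, apply Lemma 13 to all cuts. Assume now that $b^*>2R+8$.

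A cut that is not interior has $D_p<\omega D_1$ or $D_p\ge D_{\lfloor n/2\rfloor}/\omega$. Since $\omega<\eta^{-3}$, its band is at most $3$ or at least $b^*-3$.

Choose $b\in[4,R+3]$ and $b'\in[b^*-R-3,b^*-4]$. Deleting these two bands leaves a lower, a middle and an upper set of cuts. The middle set is interior, and we use the list of Lemma 12 for it. For the other two we use Lemma 13, with $M$ depending only on $\delta$.

Combine every triple of permutations from these three lists by two applications of Lemma 14. First combine the middle with the upper, and then the lower with the result. Doing this for all $R^2$ pairs $b,b'$ gives a list of length $n^{O(\delta^2/\ln(1/\delta))}$ for large $n$.

Given $\lambda$, choose $b,b'$ so that each of these bands carries at most a fraction $\eta$ of $\sum\lambda_pD_p$. By (1), the optima of the three remaining parts of $\lambda$ sum to at least $(1-8\eta)opt$. Combining loses at most $6\eta\sum\lambda_pD_p\le24\eta\,opt$. So some member of the list has ratio at least
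$$\Big(\frac12+\frac\delta4\Big)(1-8\eta)-24\eta\ge\frac12+\frac\delta8.\qquad\square$$

**Proof of Theorem 1.** When $\varepsilon$ is bounded away from $0$, $\theta$ has the order of $\delta^2/\ln(1/\delta)$. When $\delta$ is bounded away from $0$, it has the order of $1/\sqrt\varepsilon$. The lower bound is Theorem 5(1) for $\varepsilon\le1/256$, and Theorem 5(2) otherwise. The upper bound is Theorem 7, with $8\delta$ in place of $\delta$, when $\delta$ is below an absolute constant, and Theorem 4 otherwise. □
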